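# Compounding Error under Feedback in Lipschitz Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi, Misra and Littman bounded the multi-step Wasserstein error of a Lipschitz model when the actions are fixed in advance. We extend their theorem to arbitrary feedback policies. Every policy has a substitute, determined without knowledge of the true dynamics, whose true state distribution is close to the one the model predicts for the original policy. The error is their bound plus a term proportional to the square root of the directed information from states to actions. For Lipschitz constants at least one, we determine the minimax error up to absolute constants, jointly in the model error, the Lipschitz constant, the horizon, the diameter and the number of actions. We also show that, under feedback, smoothness of the environment and smoothness of the model class are no longer interchangeable: the minimax errors differ by the fourth root of a logarithm.

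## 1. Introduction

A learned model is used to predict what a way of acting will achieve. Asadi, Misra and Littman (2018) gave the basic guarantee for such predictions in continuous spaces. If the one-step Wasserstein error is $\Delta$, and either the model or the environment is $K$-Lipschitz, then the $n$-step error is at most
$$\delta_n:=\Delta\sum_{i=0}^{n-1}K^i .$$
This bound is tight, but it concerns a fixed sequence of actions. The value bound they derive from it concerns a single action. A policy that reacts to the state can turn a small prediction error into a different decision, and neither result covers this effect.

In this paper, we remove the restriction on the actions. The policy may be discontinuous, randomized and history-dependent. Running it unchanged can produce a constant error for arbitrarily small $\Delta$, so we ask how accurately its predicted outcome can be realized by an agent that knows only the model. For a Lipschitz model class on a space of diameter $D$, we obtain the error
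$$\delta_n+\sqrt{2D\delta_n I},$$
where $I\le n\log|\mathcal A|$ measures how much feedback the policy uses. A fixed action sequence has $I=0$, which gives back $\delta_n$.

We then consider the case in which only the environment is $K$-Lipschitz. Here our bound has an additional factor, the fourth root of a logarithm. A single family of examples shows that, for $K\ge1$, both bounds have the optimal order, including this factor. We also prove a value bound that holds for all Lipschitz rewards at once.

## 2. Background

The state space $(\mathcal S,d)$ is a complete separable metric space of diameter at most $D$, and the action set $\mathcal A$ is finite. Section 7 shows that the dependence on $D$ and $|\mathcal A|$ cannot be removed. We fix a start distribution $\mu$ and numbers $K,\Delta>0$. All functions and kernels are measurable.

A policy $\pi$ draws $a_t$ from a distribution $\pi_t(\cdot\mid s_0,a_0,\dots,s_t)$. We write $\rho_t(P,\pi)$ for the law of $s_t$ when $\pi$ is run under the transition function $P$. The environment is denoted by $T$ and the model by $\widehat T$.

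### 2.1. Wasserstein Metric

The Wasserstein distance $W(\nu,\nu')$ is the least expected distance under a coupling of $\nu$ and $\nu'$. We use Kantorovich–Rubinstein duality,
$$W(\nu,\nu')=\sup_{\mathrm{Lip}(h)\le1}\int h\,d(\nu-\nu'),$$
and the fact that a measurable family of pairs of distributions has a measurable family of optimal couplings (Villani, 2009, Theorem 5.10 and Corollary 5.22). Total variation, $TV$, is the largest difference between the probabilities of an event. Thus $W\le D\cdot TV$.

### 2.2. Lipschitz Models

**Definition 1.** A transition function $P$ is *$K$-Lipschitz* if $W\big(P(\cdot|s,a),P(\cdot|s',a)\big)\le Kd(s,s')$ for all $s,s',a$. It is *induced by a $K$-Lipschitz model class* if the next state is $f(s)$, where $f$ is a random $K$-Lipschitz map whose law depends only on the action. Two transition functions $P,P'$ are *$\Delta$-close* if $W\big(P(\cdot|s,a),P'(\cdot|s,a)\big)\le\Delta$ for all $s,a$.

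The second property implies the first. In the notation of Asadi et al. (2018), $K_T\le K$ gives the first property for $T$, and $K_F\le K$ is the second property for $\widehat T$. Their Theorem 1 states that, for $\Delta$-close $T,\widehat T$ and a fixed action sequence $\pi$,
$$W\big(\rho_n(T,\pi),\rho_n(\widehat T,\pi)\big)\le\delta_n .\tag{1}$$
Its proof needs only one of the two transition functions to be $K$-Lipschitz. By convexity of $W$, it also covers action sequences drawn independently of the states.

### 2.3. Directed Information

**Definition 2.** Run $\pi$ in the model, and let $q_t(\cdot\mid a_{<t})$ be the conditional law of $a_t$ given the earlier actions, chosen arbitrarily on null events. Define
$$I_t:=\mathbb E\,KL(\pi_t\,\|\,q_t),\qquad I:=\sum_{t=0}^{n-1}I_t .$$

The sum $I$ is the directed information from states to actions (Massey, 1990). Each $I_t$ is a conditional mutual information, so $I_t\le\log|\mathcal A|$. If $I=0$, then $\pi$ and the open-loop policy $q$ have the same law in the model up to time $n$.

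## 3. Boltzmann Policy Class

Our substitutes come from value iteration with a weighted mellowmax backup (Asadi & Littman, 2017). We define them for a general decision process, since the proofs apply them to pairs of states.

**Definition 3.** A *decision process* generates histories $H_t=(o_0,a_0,\dots,a_{t-1},o_t)$, where each observation has a fixed conditional law given the past. Fix $q$, numbers $\beta_t>0$, and a bounded payoff $F(H_n)$. Set $V_n=F$ and
$$Q_t(H_t,a)=\mathbb E[V_{t+1}\mid H_t,a_t=a],\qquad V_t=\frac1{\beta_t}\log\sum_a q_t(a\mid a_{<t})\,e^{\beta_tQ_t(H_t,a)} .$$
The *Boltzmann policy* for $F$ chooses $a$ with probability $q_t(a\mid a_{<t})\,e^{\beta_t(Q_t(H_t,a)-V_t)}$.

The first lemma describes how this policy responds to a change of payoff. All lemmas are proved in the appendix.

**Lemma 1.** *Let $F_0,F_1$ be bounded payoffs and $G=F_1-F_0$. Let $\mathbb P_\lambda$ be the law of the process under the Boltzmann policy for $F_0+\lambda G$, and put*
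$$\xi_t:=\mathbb E_\lambda[G\mid H_t,a_t]-\mathbb E_\lambda[G\mid H_t].$$
*Then $\partial_\lambda V_t=\mathbb E_\lambda[G\mid H_t]$. For every stopping time $\tau\le n$, the total variation between the laws of $H_\tau$ under $\mathbb P_0$ and $\mathbb P_1$ is at most*
$$\frac12\sup_{0\le\lambda\le1}\mathbb E_\lambda\Big|\sum_{t<\tau}\beta_t\xi_t\Big| .$$

Now take a $K$-Lipschitz transition function $P$ and the payoff $\sum_{t=1}^n r_t(s_t)$, where $\mathrm{Lip}(r_t)\le w_t$. We call the resulting policy $\pi^r$, and say that it is *planned in $P$*. With $r_0=0$, backward induction gives
$$V_t=\sum_{i<t}r_i(s_i)+U_t(s_t,a_{<t})$$
for functions $U_t$. Thus $\pi^r$ uses only the current state and the past actions. The backup is a non-expansion in the maximum norm, so for $t\geq 1$ the same induction gives
$$\mathrm{Lip}\big(U_t(\cdot,a_{<t})\big)\le L_t:=\sum_{i=t}^n w_iK^{i-t}.\tag{2}$$

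These policies can imitate any other policy.

**Lemma 2 (Imitation Lemma).** *Let $P$ be $K$-Lipschitz and $\Delta_0$-close to $\widehat T$, where $\Delta_0\ge0$. Let $\pi$ be any policy, with $q$ and $I_t$ as in Definition 2. For all $w_t\ge0$ and $\beta_t>0$, there are rewards with $\mathrm{Lip}(r_t)\le w_t$ such that $\pi^r$, planned in $P$, satisfies*
$$\sum_{t=1}^n w_t\,W\big(\rho_t(P,\pi^r),\rho_t(\widehat T,\pi)\big)\le\sum_{t=0}^{n-1}\frac{I_t}{\beta_t}+\Delta_0\sum_{t=1}^nL_t .$$

The rewards minimize a convex function. This is the duality behind maximum causal entropy and adversarial imitation (Ziebart et al., 2010; Ho & Ermon, 2016), applied to Lipschitz rewards.

## 4. On the Choice of Policy

An example shows why a substitute is needed. Let $\mathcal S=[0,1]^2$, $\mathcal A=\{0,1\}$ and $\Delta\le1$, and start at the origin. Under action $a$, the model moves to $(0,a)$ and the environment moves to $(\Delta,a)$. These maps are constant, so they are $K$-Lipschitz for every $K$.

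Let $\pi$ play $1$ exactly when the first coordinate is positive. After two steps the model is at $(0,0)$ and the environment is at $(\Delta,1)$. Hence
$$W\big(\rho_2(T,\pi),\rho_2(\widehat T,\pi)\big)\ge1$$
however small $\Delta$ is.

We therefore keep the prediction $\rho_n(\widehat T,\pi)$ and seek one policy $\pi'$ that realizes it in every admissible environment. The policy $\pi'$ may depend on $\widehat T,\pi,\mu,n,K,\Delta$ and $D$. It may not depend on $T$.

## 5. Compounding Error under Feedback

We first bound the prediction error of Boltzmann policies themselves. There is one lemma for each kind of smoothness.

**Lemma 3.** *Let $\widehat T$ be induced by a $K$-Lipschitz model class, and let $\pi^r$ be planned in $\widehat T$. For every $T$ that is $\Delta$-close to $\widehat T$ and every $m\le n$,*
$$W\big(\rho_m(T,\pi^r),\rho_m(\widehat T,\pi^r)\big)\le\delta_m+\frac{D\Delta}2\sum_{j=1}^{m-1}KL_{j+1}\max_{j\le t<m}\beta_t .$$

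For a 1-Lipschitz terminal reward and constant $\beta$, the bound at time $n$ is at most $(1+\beta D/2)\delta_n$. Feedback of this form therefore multiplies (1) by a factor that does not depend on the horizon.

**Lemma 4.** *Let $P$ be $K$-Lipschitz and let $T$ be $\Delta_1$-close to $P$. Let $\pi^r$ be planned in $P$, with a 1-Lipschitz reward $r_n$, no other rewards, and $\beta_t=\beta$. Put $\delta'=\Delta_1\sum_{i<n}K^i$ and $z=2\beta\delta'$. If $0<z\le1$, then*
$$W\big(\rho_n(T,\pi^r),\rho_n(P,\pi^r)\big)\le\delta'+3Dz\sqrt{\min\{n,\log(e/z)\}} .$$

To state the main theorem, define
$$\Lambda(\varepsilon):=\min\{n,\log(e+D/\varepsilon)\},\qquad\Lambda(0):=n .$$

**Theorem 1.** *Let $\pi$ be any policy, let $n\ge1$, and put $\varepsilon=\sqrt{D\delta_nI}$.*

*(a) If $\widehat T$ is induced by a $K$-Lipschitz model class, there is a policy $\pi'$ such that, for every $T$ that is $\Delta$-close to $\widehat T$,*
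$$W\big(\rho_n(T,\pi'),\rho_n(\widehat T,\pi)\big)\le\delta_n+\sqrt2\,\varepsilon .$$

*(b) For an arbitrary $\widehat T$, there is a policy $\pi'$ such that, for every $K$-Lipschitz $T$ that is $\Delta$-close to $\widehat T$,*
$$W\big(\rho_n(T,\pi'),\rho_n(\widehat T,\pi)\big)\le3\delta_n+9\,\varepsilon\,\Lambda(\varepsilon)^{1/4}.$$

*Proof.* If $I=0$, take $\pi'=q$. Then (1) gives the bound $\delta_n$ in both cases. So assume $I>0$. We use $w_n=1$, all other $w_t=0$, and $\beta_t=\beta$, which gives $L_t=K^{n-t}$.

For (a), let $\pi'=\pi^r$ be given by Lemma 2 with $P=\widehat T$ and $\Delta_0=0$. By the triangle inequality and Lemma 3,
$$
\begin{aligned}
W\big(\rho_n(T,\pi'),\rho_n(\widehat T,\pi)\big)
&\le W\big(\rho_n(T,\pi'),\rho_n(\widehat T,\pi')\big)+W\big(\rho_n(\widehat T,\pi'),\rho_n(\widehat T,\pi)\big)\\
&\le\delta_n+\frac{\beta D\delta_n}2+\frac I\beta .
\end{aligned}
$$
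Choose $\beta=\sqrt{2I/(D\delta_n)}$.

For (b), we may assume $\varepsilon\le D$, since $W\le D$. Fix any $K$-Lipschitz $P$ that is $\Delta$-close to $\widehat T$. If none exists, there is nothing to prove. Every admissible $T$ is $2\Delta$-close to $P$.

Write $\Lambda=\Lambda(\varepsilon)\geq 1$, and choose $\beta$ so that
$$z:=4\beta\delta_n=\frac{\varepsilon}{D\Lambda^{1/4}}\le1 .$$
Let $\pi'$ be given by Lemma 2 with $\Delta_0=\Delta$. Together with Lemma 4 for $\Delta_1=2\Delta$, this bounds the error by
$$3\delta_n+\frac I\beta+3Dz\sqrt{\min\{n,\log(e/z)\}} .$$
The middle term equals $4\varepsilon\Lambda^{1/4}$. Moreover,
$$\log(e/z)=1+\log(D/\varepsilon)+\tfrac14\log\Lambda\le\tfrac94\log(e+D/\varepsilon),$$
so the last term is at most $\tfrac92\varepsilon\Lambda^{1/4}$. ∎

For contracting models, the bound can be made independent of the horizon.

**Corollary 1.** *In case (a), if $K<1$, then for each $n$ some $\pi'$ has error at most*
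$$\frac{\Delta}{1-K}+\frac{\sqrt{2KD\Delta\log|\mathcal A|}}{1-\sqrt K}.$$

*Proof.* For $|\mathcal A|=1$, use (1). Otherwise repeat the proof of (a) with $\beta_t=\beta K^{-(n-1-t)/2}$. The error is at most
$$\delta_n+\frac{\beta KD\Delta/2+\beta^{-1}\log|\mathcal A|}{1-\sqrt K},$$
and we optimize $\beta$. ∎

Several earlier results treat feedback under further assumptions. For a Lipschitz policy, one can apply (1), or the perturbation theory of Rudolf and Schweizer (2018), to the closed-loop chain. With dynamics that are also Lipschitz in the action, the base of the exponential then grows from $K$ to $K(1+L_\pi)$, where $L_\pi$ is the constant of the policy. This product governs the value estimates of Rachelson and Lagoudakis (2010) and their Hölder extension by Maran et al. (2023). The Wasserstein bounds of Gelada et al. (2019), Dann et al. (2026) and Zhu et al. (2026) assume that the value function of the policy is Lipschitz. Theorem 1 assumes no regularity of the policy or its value, and keeps the base $K$.

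For one known reward, a policy that is optimal in the model has loss linear in $\Delta$ (see Zhou et al., 2024). That result concerns a single expectation under a particular policy, whereas Theorem 1 controls the whole state distribution of any policy.

The closest work is that of Block et al. (2023) on behavior cloning. The idea of replacing a discontinuous policy by a smooth one with nearly the same marginals appears there. They use Gaussian smoothing in Euclidean space together with stabilizing controllers, and their error comes from learning the policy. Here the error is in the dynamics, the metric space is arbitrary, and the dynamics may expand. A link between limited information and robustness was also studied by Pacelli and Majumdar (2022), for errors in state estimation.

## 6. Value Error under Feedback

We now turn to discounted values. For a reward $R:\mathcal S\to\mathbb R$ with Lipschitz constant $K_R$ and $\gamma\in(0,1)$, let
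$$V_P^\pi:=\sum_{t\ge0}\gamma^t\int R\,d\rho_t(P,\pi).$$
When $\gamma K<1$, define
$$\delta_\gamma:=\frac{\gamma\Delta}{1-\gamma K},\qquad I_\gamma:=\sum_{t\ge0}\gamma^{t/2}I_t\le\frac{2\log|\mathcal A|}{1-\gamma}.$$

**Theorem 2.** *Let $\widehat T$ be induced by a $K$-Lipschitz model class, with $\gamma K<1$. For every policy $\pi$ there is a policy $\pi'$ such that, for every $T$ that is $\Delta$-close to $\widehat T$ and every Lipschitz reward,*
$$\big|V_T^{\pi'}-V_{\widehat T}^{\pi}\big|\le\frac{K_R}{1-\gamma}\Big(\delta_\gamma+2\sqrt{KD\delta_\gamma I_\gamma}\Big).$$

*Proof.* By duality, it suffices to bound
$$S:=\sum_{m\ge1}\gamma^mW\big(\rho_m(T,\pi'),\rho_m(\widehat T,\pi)\big).$$
Note that $\sum_m\gamma^m\delta_m=\delta_\gamma/(1-\gamma)$. If $I_\gamma=0$, take $\pi'=q$ and use (1).

Otherwise fix $n$, and apply Lemma 2 with $P=\widehat T$, $w_t=\gamma^t$ and $\beta_t=\beta\gamma^{-t/2}$. Let $\pi'$ follow the resulting policy for $n$ steps and act arbitrarily afterwards. By (2), $\Delta L_{j+1}\le\delta_\gamma\gamma^j$. Also,
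$$\sum_{m\ge2}\gamma^m\gamma^{-(m-1)/2}\sum_{j=1}^{m-1}\gamma^j\le\frac1{1-\sqrt\gamma}\cdot\frac\gamma{1-\gamma}\le\frac{2\gamma}{(1-\gamma)^2}.$$
Lemmas 2 and 3 therefore give
$$S\le\frac{\delta_\gamma}{1-\gamma}+\frac{I_\gamma}\beta+\frac{\beta\gamma KD\delta_\gamma}{(1-\gamma)^2}+\frac{D\gamma^{n+1}}{1-\gamma}.$$
For the best $\beta$, the two middle terms sum to $2\sqrt{\gamma KD\delta_\gamma I_\gamma}/(1-\gamma)$. Since $\gamma<1$, the stated bound follows for large enough $n$. ∎

With a single action we have $I_\gamma=0$, and the bound is that of Theorem 2 of Asadi et al. (2018). For $\gamma\ge1/2$, $1\le K<1/\gamma$ and small $\Delta$, its worst case over policies is tight up to an absolute constant (see Claim 1 in the appendix).

## 7. Tightness of the Bounds

Fix $K,\Delta,n,D$ and $k=|\mathcal A|$, and consider the minimax error
$$\sup_{\mathcal S,\mu,\widehat T,\pi}\ \inf_{\pi'}\ \sup_T\ W\big(\rho_n(T,\pi'),\rho_n(\widehat T,\pi)\big).$$
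We call it $\mathcal E_F$ when $\widehat T$ and $T$ range as in Theorem 1(a), and $\mathcal E_T$ when they range as in Theorem 1(b). The infimum includes history-dependent policies that try to identify $T$ while acting. Put
$$\varepsilon_*:=\sqrt{D\,\delta_n\,n\log k},$$
and write $\asymp$ for equality up to absolute constant factors.

**Lemma 5.** *Let $K\ge1$ and $n,k\ge2$, and let $J\le n/2$ be a power of two. There are a model, a policy $\pi$, and finitely many environments $\Delta$-close to the model, such that every $\pi'$ has error at least*
$$c_0\min\{\varepsilon_*J^{1/4},\,4^{-J}D\}$$
*in one of the environments. Here $c_0>0$ is absolute. All these transition functions are $K$-Lipschitz. They are induced by model classes with constant $K$ if $J=1$, and with constant $2K$ otherwise.*

**Theorem 3.** *For all $K\ge1$, $n\ge2$, $k\ge2$ and $\Delta,D>0$,*
$$\mathcal E_F\asymp\min\{D,\varepsilon_*\},\qquad\mathcal E_T\asymp\min\big\{D,\ \varepsilon_*\Lambda(\varepsilon_*)^{1/4}\big\}.$$

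*Proof.* Both errors are at most $D$. If $\varepsilon_*\le D$, then $\delta_n\le\varepsilon_*^2/D\le\varepsilon_*$. The upper bounds now follow from Theorem 1, because $I\le n\log k$ and $\varepsilon\Lambda(\varepsilon)^{1/4}$ is increasing in $\varepsilon$.

Lemma 5 with $J=1$ gives the lower bound for $\mathcal E_F$. It also gives the lower bound for $\mathcal E_T$ when $\varepsilon_*>D/8$. In the remaining case, let $J$ be the largest power of two not exceeding $\min\{n/2,\log_8(D/\varepsilon_*)\}$. Then $J\asymp\Lambda(\varepsilon_*)$ and
$$4^{-J}D\ge2^J\varepsilon_*\ge J^{1/4}\varepsilon_* ,$$
so Lemma 5 completes the proof. ∎

For fixed action sequences, the worst-case error depends on the two Lipschitz constants only through $\min\{K_F,K_T\}$. Theorem 3 shows that this fails under feedback, since $\mathcal E_T/\mathcal E_F$ is unbounded.

## 8. Conclusion

We extended the multi-step error bound for Lipschitz models from fixed action sequences to all policies, and determined the minimax error up to absolute constants for $K\ge1$. We do not claim that Corollary 1, for $K<1$, is optimal. Our examples use state spaces whose dimension grows with $n$ and $k$, so better rates may hold in a fixed dimension. Computing the substitute policy efficiently is also left open.

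## Appendix

### Proof of Lemma 1

We have $\partial_\lambda V_n=G$. Suppose that $\partial_\lambda V_{t+1}=\mathbb E_\lambda[G\mid H_{t+1}]$. This derivative is bounded, so we may differentiate under the expectation to get $\partial_\lambda Q_t=\mathbb E_\lambda[G\mid H_t,a_t]$. Differentiating the backup averages this quantity over the Boltzmann policy, which gives $\partial_\lambda V_t=\mathbb E_\lambda[G\mid H_t]$.

Relative to its law under the policy $q$, the stopped history $H_\tau$ has density
$$p_\lambda=\exp\sum_{t<\tau}\beta_t\big(Q_t(H_t,a_t)-V_t\big),\qquad\text{so}\qquad\partial_\lambda p_\lambda=p_\lambda\sum_{t<\tau}\beta_t\xi_t .$$
The total variation is $\frac12\mathbb E_q|p_1-p_0|\le\frac12\int_0^1\mathbb E_q|\partial_\lambda p_\lambda|\,d\lambda$, which gives the bound. ∎

### Proof of Lemma 2

Fix a base point in $\mathcal S$. Let $\mathcal R$ be the set of reward sequences that vanish there and satisfy $\mathrm{Lip}(r_t)\le w_t$. This set is convex and uniformly bounded. A diagonal argument on a countable dense set shows that it is sequentially compact under pointwise convergence.

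Write $\widehat\rho_t=\rho_t(\widehat T,\pi)$ and $\langle r,\rho\rangle=\sum_t\int r_t\,d\rho_t$. By backward induction and dominated convergence, the function
$$\Psi(r)=\int V_0^r\,d\mu-\langle r,\widehat\rho\rangle$$
is sequentially continuous on $\mathcal R$. Let $r$ minimize it, and put $\rho_t=\rho_t(P,\pi^r)$.

By Lemma 1, the derivative of $\Psi$ at $r$ toward $r'\in\mathcal R$ is $\langle r'-r,\rho-\widehat\rho\rangle$. This derivative is nonnegative. By duality,
$$\sum_tw_tW(\widehat\rho_t,\rho_t)=\sup_{r'\in\mathcal R}\langle r',\widehat\rho-\rho\rangle\le\langle r,\widehat\rho\rangle-\langle r,\rho\rangle.\tag{3}$$

The Gibbs variational principle says that every action distribution $p$ satisfies
$$\sum_ap(a)Q_t(H_t,a)\le V_t+KL(p\,\|\,q_t)/\beta_t ,$$
with equality for the Boltzmann policy. When $\pi^r$ is run in $P$, the equality gives $\mathbb EV_{t+1}\ge\mathbb EV_t$. Hence $\langle r,\rho\rangle\ge\int V_0\,d\mu$.

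When $\pi$ is run in $\widehat T$, the inequality and (2) give
$$\mathbb EV_{t+1}\le\mathbb EQ_t(H_t,a_t)+\Delta_0L_{t+1}\le\mathbb EV_t+I_t/\beta_t+\Delta_0L_{t+1}.$$
Hence $\langle r,\widehat\rho\rangle\le\int V_0\,d\mu+\sum_tI_t/\beta_t+\Delta_0\sum_tL_t$. Substitute both estimates into (3). ∎

### Proof of Lemma 3

Let $h$ be 1-Lipschitz. For $j\le m$, let $u_j(s,a_{<j})$ be the expectation of $h(s_m)$ when $\pi^r$ is run in the model from state $s$ at time $j$, with past actions $a_{<j}$. Thus $u_m=h$. We claim that, for $1\le j<m$,
$$\mathrm{Lip}\big(u_j(\cdot,a_{<j})\big)\le K^{m-j}+\frac D2KL_{j+1}\max_{j\le t<m}\beta_t.\tag{4}$$

Consider the decision process that starts at time $j$ from a pair $(s,s')$ and applies the same random map to both coordinates at each step. Then $d(s_t,s_t')\le K^{t-j}d(s,s')$, whatever the actions are. Take
$$F_0=\sum_{t>j}r_t(s_t),\qquad F_1=\sum_{t>j}r_t(s_t'),$$
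so that $|G|\le KL_{j+1}d(s,s')$. Given the past, each coordinate moves according to $\widehat T$. The Boltzmann policies for $F_0$ and $F_1$ are therefore $\pi^r$ applied to the first and to the second coordinate, respectively.

Under $\mathbb P_\lambda$, the $\xi_t$ are distinct increments of the Doob martingale of $G$, with actions and observations revealed in turn. They are orthogonal, and $\sum_t\mathbb E_\lambda\xi_t^2\le\mathbb E_\lambda G^2$. By Lemma 1 and Cauchy–Schwarz, the two laws of $H_m$ have total variation at most
$$\tfrac12KL_{j+1}\,d(s,s')\max_{j\le t<m}\beta_t .$$
Now
$$|u_j(s,a_{<j})-u_j(s',a_{<j})|\le\mathbb E_0|h(s_m)-h(s_m')|+|\mathbb E_0h(s_m')-\mathbb E_1h(s_m')|.$$
Since $h$ has oscillation at most $D$, this proves (4).

Finally, run $\pi^r$ in $T$ and telescope the expectations of the $u_j$:
$$\int h\,d\big(\rho_m(T,\pi^r)-\rho_m(\widehat T,\pi^r)\big)=\sum_{j=1}^m\mathbb E\int u_j(\cdot,a_{<j})\,d(T-\widehat T)(\cdot\mid s_{j-1},a_{j-1}).$$
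The $j$th term is at most $\Delta$ times the Lipschitz constant of $u_j$. Apply (4) and take the supremum over $h$. ∎

### Proof of Lemma 4

Distances are now controlled only in expectation, so the second-moment estimate of Lemma 3 is too weak. We use a weighted version, in the manner of classical square-function arguments (Garsia, 1973).

**Two payoffs.** Consider the decision process on pairs with $s_0=s_0'\sim\mu$, in which $(s_{t+1},s_{t+1}')$ is drawn from an optimal coupling of $P(\cdot|s_t,a_t)$ and $T(\cdot|s_t',a_t)$. With $d_t=d(s_t,s_t')$,
$$\mathbb E[d_{t+1}\mid H_t,a_t]\le Kd_t+\Delta_1.\tag{5}$$
Let $U_t$ be the functions in (2), and put
$$c_t=\int U_{t+1}(\cdot,a_{\le t})\,d(P-T)(\cdot\mid s_t',a_t),\qquad\text{so that}\qquad|c_t|\le\Delta_1K^{n-t-1}.$$
Take $F_0=r_n(s_n)$ and $F_1=r_n(s_n')+\sum_{t<n}c_t$. Then $|G|\le d_n+\delta'$.

By backward induction, the payoff $F_1$ has
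$$Q_t=\int U_{t+1}(\cdot,a_{\le t})\,dP(\cdot\mid s_t',a_t)+\sum_{i<t}c_i,\qquad V_t=U_t(s_t',a_{<t})+\sum_{i<t}c_i .$$
Its Boltzmann policy is therefore $\pi^r$ applied to the second coordinate. Thus $s_n'$ has law $\rho_n(T,\pi^r)$ under $\mathbb P_1$. Likewise, $s_n$ has law $\rho_n(P,\pi^r)$ under $\mathbb P_0$. By (5), $\mathbb E_0d_n\le\delta'$, so
$$W\big(\rho_n(P,\pi^r),\rho_n(T,\pi^r)\big)\le\delta'+D\cdot TV(\mathbb P_0,\mathbb P_1).\tag{6}$$

**A weighted second moment.** Fix $\lambda$, and define
$$Z_t=\beta\Big(K^{n-t}d_t+\Delta_1\sum_{i<n-t}K^i+\delta'\Big),\qquad M_t=\beta\,\mathbb E_\lambda[G\mid H_t].$$
Then $Z_t>0$, $Z_0=z$ and $|M_n|\le Z_n$. By (5), $\mathbb E[Z_{t+1}\mid H_t,a_t]\le Z_t$. Conditional Cauchy–Schwarz gives
$$\mathbb E_\lambda\Big[\frac{M_{t+1}^2}{Z_{t+1}}\,\Big|\,H_t,a_t\Big]\ge\frac{(M_t+\beta\xi_t)^2}{Z_t}.$$
Since $\mathbb E_\lambda[\xi_t\mid H_t]=0$, taking expectations and summing yields
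$$\sum_{t<n}\mathbb E_\lambda\frac{(\beta\xi_t)^2}{Z_t}\le\mathbb E_\lambda\frac{M_n^2}{Z_n}\le\mathbb E_\lambda Z_n\le z.\tag{7}$$

**Removing the weights.** Let $\tau$ be the first time at which $Z_t>1$, or $n$ if there is none. Put $Z_t^*=\min\{1,\max_{i\le t}Z_i\}$ and $L=\min\{n,\log(e/z)\}$.

The maximal inequality for nonnegative supermartingales gives $\mathbb P_\lambda(\max_tZ_t>y)\le z/y$. Consequently $\mathbb P_\lambda(\tau<n)\le z$, and
$$\mathbb E_\lambda Z_{n-1}^*\le\min\Big\{\sum_{t<n}\mathbb E_\lambda Z_t,\ \int_0^1\min\{1,z/y\}\,dy\Big\}\le zL .$$

For $t<\tau$ we have $Z_t\le Z_t^*$. By (7), the martingale
$$N_m=\sum_{t<\min\{m,\tau\}}\frac{\beta\xi_t}{\sqrt{Z_t^*}}$$
satisfies $\mathbb E_\lambda N_n^2\le z$. Doob's inequality gives $\mathbb E_\lambda\max_mN_m^2\le4z$. Since $Z_t^*$ is nondecreasing, summation by parts and Cauchy–Schwarz give
$$\mathbb E_\lambda\Big|\sum_{t<\tau}\beta\xi_t\Big|\le2\,\mathbb E_\lambda\Big[\sqrt{Z_{n-1}^*}\,\max_m|N_m|\Big]\le4z\sqrt L .$$

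By Lemma 1, the stopped laws have total variation at most $2z\sqrt L$. For any event $E$, the event $E\cap\{\tau=n\}$ is determined by $H_\tau$. Therefore
$$\mathbb P_0(E)-\mathbb P_1(E)\le2z\sqrt L+\mathbb P_0(\tau<n)\le3z\sqrt L .$$
Substitute this into (6). ∎

### Proof of Lemma 5

In the first half of an episode, the state accumulates Gaussian signals. In the second half, the target policy records them through its actions. A policy that records them poorly misses the prediction even in the model. A policy that records them well is sensitive to a small drift in the signals.

**A norm and a code.** Let $\mathcal U\subset\{\pm1\}^J$ be the set of rows of a Hadamard matrix. On $\mathbb R^J$, define
$$\|x\|=\frac1J\sum_{u\in\mathcal U}|\langle x,u\rangle| .$$
Orthogonality of the rows gives
$$\|u\|=1\ \ (u\in\mathcal U),\qquad\|x\|\le\|x\|_2,\qquad|\langle x,\phi\rangle|\le\|x\|\max_{u\in\mathcal U}|\langle u,\phi\rangle|.\tag{8}$$

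We construct a code by the pigeonhole argument of Beck (1981) and Spencer (1985). For $y\in\{\pm1\}^J$, round each number $\langle y,u\rangle/(10\sqrt J)$ to a nearest integer. Rounding $x$ gives an integer of absolute value at most $4x^2$, and $\sum_u\langle y,u\rangle^2=J^2$. The rounded vector thus has $\ell_1$ norm at most $J/25$. The number of such integer vectors is at most
$$8^{J/25}\Big(\sum_{i\in\mathbb Z}8^{-|i|}\Big)^J=8^{J/25}(9/7)^J\le2^{J/2}.$$
Some set $\mathcal C$ of at least $2^{J/2}$ words therefore shares one rounded vector. Fix $y^0\in\mathcal C$. For each $y\in\mathcal C$, the vector $\phi=(y-y^0)/2$ satisfies
$$\phi\in\{-1,0,1\}^J,\qquad\max_{u\in\mathcal U}|\langle u,\phi\rangle|\le5\sqrt J.\tag{9}$$

**Parameters.** Put
$$n_0=\lceil n/2\rceil,\qquad n_1=\lfloor(n-n_0)/J\rfloor\geq 1,\qquad m=n_1\lfloor\log_2k\rfloor .$$
Then $mJ\ge(n\log k)/12$. Let $\delta$ be the largest number in $(0,\delta_n/2]$ for which
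$$\eta:=\sqrt{D\delta m}\,J^{3/4}\le10^{-8}4^{-J}D .$$
Then $\eta\ge\min\{\varepsilon_*J^{1/4}/5,\ 10^{-8}4^{-J}D\}$. We will show that every policy has error at least $\eta/800$. Set
$$\ell=\frac\eta{m\sqrt J},\qquad p=\frac\delta\ell=\frac\eta{DJ},\qquad\sigma=200\cdot2^J .$$
In particular, $4^Jp\le10^{-8}$.

**States.** Consider the binary tree with leaves $\omega\in\{0,1\}^{J-1}$. For $1\le j\le J$, let $\omega^j$ be the node given by the first $j-1$ bits of $\omega$.

A state consists of a label and an array.

- The label contains a clock $t\ge0$, a node of the tree, and $m$ prefixes $y_1,\dots,y_m$ of words in $\mathcal C$. We include only the labels reachable under the dynamics below.
- The array $x$ contains a vector $x_c(\omega)\in\mathbb R^J$ for each $c\le m$ and each leaf $\omega$ below the node. Its norm $\|x\|$ is the average of $\sum_c\|x_c(\omega)\|$ over these leaves.

States with different labels are at distance $D$. States with the same label are at distance $\min\{D,K^{t-n}\|x-x'\|\}$. The start state has clock zero, the root node, empty words and the zero array.

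Every array at the root has a unique decomposition
$$x_{c,j}(\omega)=\ell\big(b_{c,j}(\omega^j)+\sigma\zeta_{c,j}(\omega)\big),\tag{10}$$
where $\zeta_{c,j}$ has average zero below each node of depth $j-1$. We call $(b,\zeta)$ the *coordinates* of $x$. We equip the space of coordinates with the Euclidean norm $|\cdot|$ of all their entries. In a standard Gaussian vector of this space, the entries of $b$ are independent standard normals. They are independent of $\zeta$, whose entries have variance at most one.

**The model.** Every step advances the clock. For $1\le t\le n_0$, put
$$\alpha_t=\frac{K^{n-t}}{\sum_{i=1}^{n_0}K^{n-i}} .$$
The step into time $t\le n_0$ adds $\sqrt{\alpha_t}\,\Gamma_t$ to the coordinates, where the $\Gamma_t$ are independent standard Gaussian vectors. At time $n_0$, the coordinates $\Gamma=(b,\zeta)=\sum_t\sqrt{\alpha_t}\,\Gamma_t$ are standard Gaussian.

Next come $J$ stages of $n_1$ steps each. Each action supplies $\lfloor\log_2k\rfloor$ signs through a fixed surjection. The $m$ signs of stage $j$ become the $j$th letters of $y_1,\dots,y_m$. A sign is flipped if the word would otherwise cease to be a prefix of a member of $\mathcal C$. In the last step of each stage $j<J$, a fair coin moves the node to a child, and the array is restricted to that child. After stage $J$, only the clock changes.

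Fix the action and the random draws of one step. Equal labels are mapped to equal labels, and the distance grows by a factor of at most $K$, or $2K$ at a restriction. Different labels are already at the maximal distance, and $K\ge1$. This gives the stated model classes. The two restricted norms average to the original norm, so the transition function is $K$-Lipschitz by concavity of $\min\{D,\cdot\}$.

**The environments.** One environment is the model itself. The others are indexed by a triple $(c,\theta,u)$, where $c\le m$, $\theta$ is a leaf and $u\in\mathcal U$. Let $v$ be the array with $v_c(\theta)=2^{J-1}\delta u$ and all other entries zero. Then $\|v\|=\delta$.

The environment $T^v$ acts like the model, but also adds $\alpha_tv$ to the array in the step into each time $t\le n_0$. It has the same Lipschitz properties. Its one-step distance from the model is at most
$$K^{t-n}\alpha_t\delta=\frac{\delta}{\sum_{i=1}^{n_0}K^{n-i}}\le\Delta ,$$
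because $K\ge1$ implies $\Delta\sum_{i=1}^{n_0}K^{n-i}\ge\delta_n/2$.

**The target policy.** Let $\omega$ be the final leaf, and put $\phi_c=(y_c-y^0)/2$. For any policy run in the model, define
$$\kappa=\frac1{mJ}\sum_{c,j}\mathbb E\big[\phi_{c,j}\,b_{c,j}(\omega^j)\big].$$

During stage $j$, the signal $b_{c,j}(\omega^j)$ can be read from the state by averaging (10). Let $f_j$ be the fraction of the codewords extending the current prefix of $y_c$ whose next letter is $+1$. The target policy $\pi$ writes $+1$ exactly when
$$b_{c,j}(\omega^j)>\Phi^{-1}(1-f_j),$$
where $\Phi$ is the standard normal distribution function. The signal is independent of the prefix, so $y_c$ is uniform on $\mathcal C$.

Given the prefix, the expectation of $\phi_{c,j}b_{c,j}(\omega^j)$ is $\Phi'(\Phi^{-1}(f_j))$. This function of $f_j$ is concave, vanishes at $0$ and $1$, and equals $1/\sqrt{2\pi}$ at $1/2$. It is therefore at least $\frac34\min\{f_j,1-f_j\}$.

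The binary entropy of $f$, in bits, is at most $2\sqrt{f(1-f)}$. The chain rule for entropy and Cauchy–Schwarz give
$$\frac J2\le\log_2|\mathcal C|\le2\Big(J\sum_j\mathbb E\min\{f_j,1-f_j\}\Big)^{1/2}.$$
The sum is thus at least $J/16$, and $\kappa(\pi)\ge3/64>1/24$.

Now let $\pi'$ be any policy, and let $\mathrm{err}$ be its largest error over the environments.

**Case 1: $\kappa(\pi')\le1/48$.** On states with clock $n$, define
$$Y=\frac1{5\sqrt J}\sum_c\langle x_c(\omega),\phi_c\rangle .$$
Clip $Y$ to $[-D/2,D/2]$ and extend it by zero to the other states. By (8) and (9), the resulting function is 1-Lipschitz.

Under any policy, $\phi_{c,j}$ is chosen before the bits of $\omega$ that follow $\omega^j$ are drawn. These bits are fair and independent of the past, so $\mathbb E[\phi_{c,j}\zeta_{c,j}(\omega)]=0$. In the model we therefore have
$$\mathbb EY=\frac{\eta\kappa}5,\qquad\mathbb EY^2\le m\sum_c\mathbb E\|x_c(\omega)\|_2^2\le m^2J\ell^2(1+\sigma^2)\le2\sigma^2\eta^2 .$$
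Clipping changes the mean by at most $\mathbb EY^2/(2D)\le4\cdot10^{-4}\eta$. Comparing $\pi$ with $\pi'$ in the model gives
$$\mathrm{err}\ge\frac\eta{240}-8\cdot10^{-4}\eta\ge\frac\eta{800}.$$

**Case 2: $\kappa(\pi')>1/48$.** Fix $(c,\theta,u)$, and let $\bar v$ be the coordinates of $v$. Their $b$ part equals $p\,2^{j-1}u_j$ at the entry $(c,j,\theta^j)$, for each $j$, and is zero elsewhere. Their $\zeta$ part is an orthogonal projection of $v/(\ell\sigma)$, so its norm is at most
$$\frac{\sqrt J\,2^{J-1}p}{\sigma}=\frac{\sqrt J\,p}{400}.$$
Thus $|\bar v|^2\le4^Jp^2\le10^{-8}p\leq 1$.

Passing from $\widehat T$ to $T^v$ shifts each $\Gamma_t$ by $\sqrt{\alpha_t}\,\bar v$. Under $\pi'$, the likelihood ratio of the whole history is therefore $\exp(\langle\Gamma,\bar v\rangle-|\bar v|^2/2)$. Its $L^2$ distance from $1+\langle\Gamma,\bar v\rangle$ is
$$\big(e^{|\bar v|^2}-1-|\bar v|^2\big)^{1/2}\le|\bar v|^2 .$$
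Consequently, every function $\psi$ of the final state with $|\psi|\le1$ satisfies
$$\mathbb E_{T^v}\psi-\mathbb E_{\widehat T}\psi\ge p\,\mathbb E_{\widehat T}\Big[\psi\sum_j2^{j-1}u_jb_{c,j}(\theta^j)\Big]-\frac{\sqrt J\,p}{400}-10^{-8}p.\tag{11}$$

Let $i$ be the largest index with $\omega^i=\theta^i$. Choose $\psi=\chi_iu_i\phi_{c,i}$, where $\chi_i=1$ for $i<J$ and $\chi_J=1/2$. This depends only on the label, so $D\psi/2$ is 1-Lipschitz. Both final laws in (11) are within $\mathrm{err}$ of the prediction. The left side of (11) is thus at most $4\,\mathrm{err}/D$.

Now average (11) over uniform $(c,\theta,u)$. The law of the run in $\widehat T$ does not depend on this triple. The columns of the Hadamard matrix are orthogonal, so averaging over $u$ leaves only the term $j=i$, for which $\theta^i=\omega^i$. For each $\omega$ and $j$, we also have $\chi_j\Pr_\theta(i=j)=2^{-j}$. The first term on the right of (11) therefore averages to $pJ\kappa(\pi')/2$. Hence
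$$\frac{4\,\mathrm{err}}D\ge pJ\Big(\frac1{96}-\frac1{400}-10^{-8}\Big)\ge\frac{pJ}{200},$$
and $\mathrm{err}\ge DpJ/800=\eta/800$. ∎

### Tightness of the value bound

**Claim 1.** *Let $\gamma\ge1/2$, $1\le K<1/\gamma$ and $k\ge2$. For all sufficiently small $\Delta$, there are a $K$-Lipschitz model class and a policy $\pi$ with the following property. For every $\pi'$, some $\Delta$-close environment and some 1-Lipschitz reward satisfy*
$$\big|V_T^{\pi'}-V_{\widehat T}^\pi\big|\ge c_1\frac{\sqrt{D\delta_\gamma\log k}}{(1-\gamma)^{3/2}},$$
*where $c_1>0$ is absolute.*

*Proof.* Use the construction of Lemma 5 with $J=1$ and $n=\lceil1/(1-\gamma)\rceil$, but take
$$\delta=\frac{\delta_n}2,\qquad\ell^2=\frac{D\delta(1-\gamma K)}{m(1-\gamma)},\qquad p=\frac\delta\ell .$$
Both $\ell$ and $p$ tend to zero with $\Delta$. The rewards below vanish at clocks $t<n$.

If $\kappa(\pi')\le1/48$, let the reward at clock $t\ge n$ be $K^{t-n}Y$, clipped to $[-D/2,D/2]$. This reward is 1-Lipschitz. Since $|Y|\le\ell\sum_c|b_{c,1}|$ and $\gamma K<1$, dominated convergence shows that clipping changes the value by $o(\ell)$, uniformly over policies. The value gap in the model is at least
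$$(1-o(1))\,\frac{\gamma^n}{1-\gamma K}\cdot\frac{m\ell}{240}.$$

If $\kappa(\pi')>1/48$, use the rewards $D\psi/2$ at clocks $t\ge n$. Once $4p\le10^{-8}$, the computation of Case 2 gives an environment and a reward with value gap at least
$$\frac{\gamma^n}{1-\gamma}\cdot\frac{D\delta}{800\,\ell}.$$

For small $\Delta$, both gaps are at least an absolute constant times
$$\gamma^n\sqrt{\frac{D\delta m}{(1-\gamma)(1-\gamma K)}} .$$
The claim follows from $\gamma^n\ge1/8$, $\delta\ge n\Delta/2$ and $m\ge(n\log k)/12$. ∎
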